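\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\amp}{\mathrm{AMP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{The Exact Price of Robust Initialization in Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval asks for a signal $x^*\in\R^n$ given $y_i=\ip{a_i}{x^*}^2+\zeta_i$ for $i\in[m]$. On clean Gaussian data, spectral initialization starts to work at a known ratio $m/n=\alpha_0$. When an adversary may replace an $\epsilon$-fraction of the pairs $(a_i,y_i)$, existing guarantees determine the sample size only up to constant or logarithmic factors. We find the constant in the limit of small $\epsilon$, for every known noise distribution, and it is \emph{not} $\alpha_0$. There is an explicit $\alpha_+>\alpha_0$ such that above $\alpha_+$ a polynomial-time algorithm tolerates a constant fraction of corruptions, while below $\alpha_+$ already $n^{0.51}$ corrupted samples defeat all low-degree tests. Without noise the threshold jumps from $1/2$ to $0.624\ldots$, and under strong Gaussian noise it doubles. The jump disappears if exponential time is allowed, or if only the responses are corrupted. Initialization accounts for the whole price: above $\alpha_+$ we match the accuracy that Bayes approximate message passing has on clean data. In particular, one corrupted batch of about $1.13n$ noiseless measurements suffices for exact recovery. We also determine the threshold for every sign-invariant Gaussian multi-index model.
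\end{abstract}

\section{Introduction}

\textbf{Phase retrieval.} We wish to recover a unit vector $x^*$, up to sign, from
\begin{equation}\label{eq:pr}
y_i=\ip{a_i}{x^*}^2+\zeta_i,\qquad i=1,\dots,m.
\end{equation}
Most provable non-convex methods first compute a vector correlated with $x^*$ and then improve it by a local iteration. The first task is called \emph{initialization}, or \emph{weak recovery}.

\textbf{History of sharp thresholds.} For clean Gaussian data with $m/n\to\alpha$, both stages are understood down to the constant. The best spectral method achieves weak recovery exactly above an explicit ratio $\alpha_0$ \cite{LL,MM}. Without noise $\alpha_0=1/2$, and no estimator does better \cite{MM}. For the second stage, Bayes approximate message passing (AMP) is optimal among first-order methods \cite{CMW}. Without noise it reaches the signal when $\alpha$ exceeds a constant $\alpha_\amp$, whose numerical value is about $1.13$ \cite{BKMMZ}.

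\textbf{Measurement error model.} We use the adversary of Buna and Rebeschini \cite{BR} and of Das and Batra \cite{DB}.

\begin{model}\label{mod:adv}
\textbf{(Strong adversarial corruption.)} An adversary who knows the signal and the entire clean dataset overwrites up to $\epsilon m$ pairs $(a_i,y_i)$. The algorithm receives this one dataset and nothing else.
\end{model}

\begin{model}\label{mod:pr}
\textbf{(Gaussian phase retrieval with arbitrary noise.)} The clean samples are i.i.d.\ and follow \eqref{eq:pr} with $a_i\sim\mathcal N(0,I_n)$. The noise is independent of $a_i$. Its law is known and does not depend on $n$, and it need not have any finite moment.
\end{model}

\begin{model}\label{mod:mi}
\textbf{(Sign-invariant multi-index model.)} The signal is a matrix $U\in\R^{n\times r}$ with orthonormal columns. Each clean sample has $a\sim\mathcal N(0,I_n)$, $z=U^\top a$ and $y\sim P(\cdot\mid z)$. The rank $r$ and the channel $P$ are fixed and known, and $P(\cdot\mid z)=P(\cdot\mid -z)$.
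\end{model}

Model \ref{mod:pr} is a special case of Model \ref{mod:mi}, with $r=1$ and $U=x^*$. An algorithm achieves \emph{weak recovery} if, with probability $1-o(1)$, it returns $V\in\R^{n\times r}$ with $\|V\|_F=1$ and $\|U^\top V\|_F\ge c$, for a constant $c>0$.

\textbf{Prior work on phase retrieval with adversarial corruptions.} Buna and Rebeschini \cite{BR} handled a constant fraction of corruptions with an exponential-time initialization. Das and Batra \cite{DB} made the initialization efficient through robust PCA, with $O(n\log n)$ samples drawn in fresh batches. Near-linear time and further link functions were obtained in \cite{DCB}. These works need only moment information about the noise, and they do not identify the leading constant. Das and Batra single out initialization as the part of robust non-convex estimation that is least understood. This suggests a precise question: \emph{how many measurements does robustness cost, and in which stage?}

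One might expect the cost to vanish as $\epsilon\to0$. This is what happens in community detection, where efficient algorithms tolerate a small constant fraction of corruptions everywhere above the clean Kesten--Stigum threshold \cite{DdNS,MRW}.

\textbf{Our results.} For phase retrieval the cost does not vanish. Put $\Lambda(y)=\E[z^2\mid y]-1$ and $\Lambda_+=\max(\Lambda,0)$. The clean threshold and the robust threshold are
\begin{equation}\label{eq:scalar}
\alpha_0=\frac1{\E[\Lambda(y)^2]},\qquad \alpha_+=\frac1{\E[\Lambda_+(y)^2]}.
\end{equation}
We give an efficient robust algorithm above $\alpha_+$ and a matching low-degree lower bound below it. We also show that the second stage costs nothing. The table lists some values, computed in Appendix \ref{app:examples}.

\begin{center}
\begin{tabular}{lll}
\hline
Measurement & $\alpha_0$ & $\alpha_+$\\ \hline
$y=z^2$ & $1/2$ & $0.624\ldots$\\
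$y=z^2+\mathcal N(0,\sigma^2)$, $\sigma\to\infty$ & $\sim\sigma^2/4$ & $\sim\sigma^2/2$\\
$y=\|z\|^2$ in rank $r$, $r\to\infty$ & $r/2$ & $\sim r$\\
$y=\mathbf 1\{|z|<t\}$, $p=\Pr(y=1)\to0$ & $\sim1/p$ & $\sim1/p^2$\\ \hline
\end{tabular}
\end{center}

\section{Techniques}

\textbf{Spectral initialization.} A spectral method returns the top eigenvector of $\frac1m\sum_iT(y_i)a_ia_i^\top$. The optimal weight $T$ has the sign of $\Lambda$ \cite{MM}. It thus uses two kinds of evidence: some responses indicate that $a_i$ has excess variance along $x^*$, and others indicate a deficit.

\textbf{Prior techniques for strong adversarial corruption.} Robust PCA \cite{KSKO,JLT} repeatedly downweights samples with large projections on the current top eigenvector, following the filter of \cite{DKKLMS}. Its usual analysis assumes that the clean empirical matrix is close to its expectation. Near the spectral threshold this is false, because the sampling error is as large as the signal.

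\subsection{Our technical contribution}

\begin{theorem}\label{thm:informal}
\textbf{(Informal.)} Consider Models \ref{mod:adv} and \ref{mod:pr} with $m/n\to\alpha$ and a sufficiently small constant $\epsilon>0$. If $\alpha>\alpha_+$, a polynomial-time algorithm comes arbitrarily close to the clean accuracy of Bayes AMP. If $\alpha_0<\alpha<\alpha_+$, weak recovery is possible, but any algorithm for it solves a testing problem on which polynomials of degree $\Omega(\epsilon^2n)$ fail.
\end{theorem}

\textbf{Only excess variance survives.} An $\epsilon$-fraction of outliers with projections of order $\epsilon^{-1/2}$ on $x^*$ adds a constant to the variance along $x^*$. By choosing their responses, the adversary can fill every deficit, which replaces $\Lambda$ by essentially $\Lambda_+$. Such outliers are easy to spot once $x^*$ is roughly known, but we show that low-degree polynomials cannot exploit them before that. Removing excess variance, in contrast, requires altering many samples. This is why the loss occurs in initialization and only there.

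\textbf{Reaching the threshold.} We use nonnegative weights, and we aim the filter at the top eigenvector of the clean \emph{empirical} matrix. The analysis needs two properties of that matrix: an eigenvalue that separates from the bulk, and leading eigenvectors whose projections are spread over the samples. We prove both for all $\alpha>\alpha_+$. The output is so close to the clean eigenvector that the state evolution of AMP still describes the second stage, on the same batch. For $r>1$ the adversary chooses a positive semidefinite matrix for each response, and the algorithm chooses matrix weights. The two optima agree by the concavity theorem of Wigner and Yanase.

\textbf{Comparison with prior techniques.} Hiding a variance deficit with a few outliers is the idea behind the lower bound for covariance estimation in \cite{DKS}. Our low-degree calculation follows \cite{KWB,DPLB}, while tracking the constant and the dependence on $\epsilon$. Matrix weights for clean multi-index models come from \cite{TDD,KZM,DDM}. Representing an eigenvector as a limit of AMP iterates is due to Mondelli and Venkataramanan \cite{MV}. Making AMP robust through spectral cleaning and bounded nonlinearities is due to Ivkov and Schramm \cite{IS}, who treat symmetric matrices with a corrupted principal minor. Our last step, filtering followed by $\ell_1$ regression, is as in \cite{PJL}. To our knowledge, the threshold $\alpha_+$, the discontinuity at $\epsilon=0$, and robust guarantees at these sample sizes are new.

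\textbf{Roadmap of the paper.} Section \ref{sec:prelim} states the results we quote. Section \ref{sec:above} gives the algorithms above $\alpha_+$, and Section \ref{sec:below} treats the range below it. Section \ref{sec:conc} lists open problems. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Throughout, $n\to\infty$ and $m/n\to\alpha$. ``Whp'' means with probability $1-o(1)$. Constants may depend on $\alpha$ and the channel, but never on $n$. We often use that whp the clean sensing vectors satisfy $\|\frac1m\sum_ia_ia_i^\top\|_\op\le C_1$. For a symmetric matrix $N$, its positive and negative parts are $N_+$ and $N_-$. For a square-integrable function $G(y)$ with symmetric $r\times r$ values, $\kappa(G)$ is the norm of the self-adjoint map $\nu\mapsto\E[G\nu G]$ on $(\R^{r\times r},\|\cdot\|_F)$. Define
\begin{equation}\label{eq:thresholds}
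\Lambda(y)=\E[zz^\top\mid y]-I_r,\qquad \frac1{\alpha_0}=\kappa(\Lambda),\qquad
\frac1{\alpha_+}=\max_{S\succeq0,\ \|S\|_F=1}\E\big\|(S^{1/2}\Lambda S^{1/2})_+\big\|_F^2.
\end{equation}
We assume $\Lambda\not\equiv0$. For $r=1$ this is \eqref{eq:scalar}. In general $\alpha_0$ is the clean threshold of \cite{TDD,KZM,DDM}.

\subsection{Approximate message passing}

Call $g(y,\omega)\in\R^r$ \emph{admissible} if it is measurable, continuously differentiable in $\omega\in\R^r$, and $\partial_\omega g$ and $g(\cdot,0)$ are bounded. AMP updates $X^t\in\R^{n\times r}$ and $\omega^t_1,\dots,\omega^t_m\in\R^r$ by
\begin{equation}\label{eq:amp}
X^{t+1}=\frac1m\sum_ia_i\,g_t(y_i,\omega_i^t)^\top-X^tD_t^\top,\qquad
\omega_i^{t+1}=(X^{t+1})^\top a_i-\frac1\alpha g_t(y_i,\omega_i^t).
\end{equation}
Its \emph{state evolution} is the sequence $\omega_t=\mu_t^\top z+\xi_t$. Here $(\xi_t)$ is a centered Gaussian sequence independent of $(z,y)$, $\xi_0\sim\mathcal N(0,\Sigma_0)$ is independent of the later terms, and, with $\bar g_t=g_t(y,\omega_t)$,
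\begin{equation}\label{eq:se}
D_t=\E[\partial_\omega g_t(y,\omega_t)],\qquad \mu_{t+1}=\E[z\bar g_t^\top]-\mu_tD_t^\top,\qquad
\E[\xi_{s+1}\xi_{t+1}^\top]=\tfrac1\alpha\E[\bar g_s\bar g_t^\top].
\end{equation}
We write $\Sigma_t$ for the covariance of $\xi_t$.

\begin{theorem}\label{thm:se}
\textbf{(State evolution \cite{JM,BMN,GB}.)} Let the data be clean and let the $g_t$ be admissible. Let $X^0$ be independent of the data, with $U^\top X^0\to\mu_0$ and $(X^0)^\top X^0\to\mu_0^\top\mu_0+\Sigma_0$, and put $\omega_i^0=(X^0)^\top a_i$. For fixed $s$ and $t$, in probability, $U^\top X^t\to\mu_t$ and $(X^s)^\top X^t\to\E[\omega_s\omega_t^\top]$. Moreover, the empirical law of $(\omega_i^0,\dots,\omega_i^t)$ converges in Wasserstein-$2$ distance to the law of $(\omega_0,\dots,\omega_t)$.
\end{theorem}

This form follows from the cited ones by writing $a_i=Uz_i+b_i$. The Gaussian vectors $b_i$ are independent of the pairs $(z_i,y_i)$, which act as side information, so the channel need not be smooth.

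\subsection{Gaussian matrices}

\begin{theorem}\label{thm:free}
\textbf{(Theorem 1.2 of \cite{BBvH} with Lehner's formula \cite{Leh}.)} Let $Y=A_0+\sum_k\gamma_kA_k$, where the $A_k$ are symmetric $d\times d$ matrices and the $\gamma_k$ are independent standard Gaussians. Suppose that $\|\sum_{k\ge1}A_k^2\|_\op=O(1)$ and that the covariance matrix of the entries of $Y$ has norm $O(1/d)$. Then whp
\[
\lambda_{\max}(Y)\le\inf_{Z\succ0}\lambda_{\max}\Big(Z^{-1}+A_0+\sum_{k\ge1}A_kZA_k\Big)+o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:gordon}
\textbf{(Gordon \cite{Gor}.)} Let $B\in\R^{m\times d}$, $h\in\R^m$ and $h'\in\R^d$ have independent standard Gaussian entries. For every closed set $\mathcal R\subseteq\R^m$,
\[
\Pr(Bv\in\mathcal R\text{ for some unit }v)\le2\Pr\big(\operatorname{dist}(h,\mathcal R)\le\|h'\|\big).
\]
\end{theorem}

This is Gordon's comparison inequality applied to $\min_{v,\,\rho\in\mathcal R}\max_{\|u\|=1}u^\top(Bv-\rho)$.

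\section{Robust Phase Retrieval above the Threshold}\label{sec:above}

For $r=1$ and $q\in(0,1)$, write $z=\sqrt q\,G_1+\sqrt{1-q}\,G_2$ with independent standard Gaussians $G_1,G_2$. Put
\[
\Psi(q)=\E\big[\E[G_2\mid y,G_1]^2\big],\qquad
q_\amp(\alpha)=\sup\{q\le1:\ \alpha\Psi(s)>s\text{ for all }s\in(0,q)\}.
\]
This is the squared overlap that Bayes AMP reaches on clean data from an arbitrarily weak informative start. For noiseless phase retrieval, $\alpha_\amp=\sup_{0<q<1}q/\Psi(q)$ is the constant from the introduction.

\begin{theorem}\label{thm:main}
Consider Models \ref{mod:adv} and \ref{mod:mi} with $\alpha>\alpha_+$. In each case below there are a constant $\epsilon_0>0$ and a polynomial-time algorithm that has the stated guarantee whp, for every signal and every adversary with $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] It achieves weak recovery.
\item[(b)] For $r=1$ and any fixed $\gamma>0$, it returns a unit vector with $\ip{\hat x}{x^*}^2\ge q_\amp(\alpha)-\gamma$.
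\item[(c)] For $y=z^2$ and $\alpha>\alpha_\amp$, it returns $\pm x^*$ exactly.
\end{enumerate}
\end{theorem}

\subsection{Robust spectral initialization}

The first lemma describes the best strategy of the adversary and supplies our weights. Its proof is in Appendix \ref{app:dual}.

\begin{lemma}\label{lem:dual}
\textbf{(Duality.)} We have $\alpha_0<\alpha_+<\infty$ and
$1/\alpha_+=\min\{\kappa(\Lambda+\Gamma):\Gamma(y)\succeq0\}$.
If $\alpha>\alpha_+$, there are a bounded function $F(y)\succeq0$ and a nonzero $\mu\in\R^{r\times r}$ with
\begin{equation}\label{eq:F}
\alpha\,\E[\Lambda\mu F]=\mu,\qquad \alpha\,\kappa(F)<1.
\end{equation}
If only $\alpha>\alpha_0$, then \eqref{eq:F} holds for some bounded symmetric $F$.
\end{lemma}

Fix such an $F\succeq0$, and set
\[
T(y)=F(y)(I+F(y))^{-1},\qquad \Theta=\alpha^{-1}I+\E F,\qquad \|V\|_\Theta^2=\Tr(V\Theta V^\top).
\]
The \emph{score} of sample $i$ at $V\in\R^{n\times r}$ is $s_i(V)=a_i^\top VT(y_i)V^\top a_i\ge0$. For $r=1$ it is $T(y_i)\ip{a_i}V^2$.

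\begin{algorithm}[ht]
\caption{Robust spectral initialization.}\label{alg:init}
\textbf{Inputs:} the corrupted samples, and constants $\gamma,L>0$. \quad \textbf{Output:} $V\in\R^{n\times r}$.
\begin{algorithmic}[1]
\State Set $w_i=1$ for all $i$.
\State Let $V$ maximize $\frac1m\sum_iw_is_i(V)$ subject to $\|V\|_\Theta=1$. This is an eigenvector computation.
\State Put $\tau_i=s_i(V)\mathbf 1\{s_i(V)>L\}$. If $\frac1m\sum_iw_i\tau_i\le\gamma$, return $V$.
\State Replace each $w_i$ by $w_i(1-\tau_i/\max_{j:w_j>0}\tau_j)$, and go to Step 2.
\end{algorithmic}
\end{algorithm}

Let $\cQ(V)=\frac1m\sum_is_i(V)$ be computed on the \emph{clean} data. Its eigenvalues and eigenvectors are taken with respect to $\|\cdot\|_\Theta$, and the largest eigenvalue is $\lambda_1$. The next two lemmas are proved in Appendices \ref{app:spectrum} and \ref{app:filter}.

\begin{lemma}\label{lem:spectrum}
\textbf{(The clean spectrum.)} There are $\Delta\in(0,1/4)$ and $C_0$ with the following properties.
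\begin{enumerate}
\item[(i)] Whp, $\cQ(V)\le(1-3\Delta)\|V\|_\Theta^2$ whenever $U^\top V=0$.
\item[(ii)] Whp, $1-\Delta\le\lambda_1\le C_0$.
\item[(iii)] Let $\cE$ be the span of the eigenvectors with eigenvalue at least $1-2\Delta$. For each $\beta>0$ there is $\delta>0$ such that, whp, $\frac1m\sum_{i\in J}s_i(V)\le\beta\|V\|_\Theta^2$ for all $V\in\cE$ and all $|J|\le\delta m$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:filter}
\textbf{(Filtering.)} For each $\gamma>0$ there are $L$ and $\epsilon_0>0$ such that, whp and for $\epsilon\le\epsilon_0$, Algorithm \ref{alg:init} stops after at most $m$ updates and its output satisfies $\cQ(V)\ge\lambda_1-2\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $\gamma=\Delta/2$. Since $\sqrt\cQ$ is a seminorm,
\[
\sqrt{1-2\Delta}\le\sqrt{\cQ(V)}\le\sqrt{1-3\Delta}+\sqrt{C_0}\,\|UU^\top V\|_\Theta.
\]
Hence $V/\|V\|_F$ achieves weak recovery.
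\end{proof}

\subsection{Refinement on the same batch}

The second stage runs \eqref{eq:amp} with bounded nonlinearities on a subset of the samples. Sums are restricted to this subset and are still divided by $m$.

\begin{lemma}\label{lem:stable}
\textbf{(Stability of AMP.)} Suppose the clean data satisfy $\|\frac1m\sum_ia_ia_i^\top\|_\op\le C_1$. In polynomial time one can discard at most $4\epsilon m$ of the received samples so that the same norm, over the kept samples, is at most $4C_1$.

Let $\mathcal G$ be the set of kept uncorrupted indices. Run \eqref{eq:amp} with bounded admissible $g_0,\dots,g_{k-1}$, once on the clean data and once on the kept data. Mark the second run by tildes, and put
\[
e_t=\|\tilde X^t-X^t\|_F+\Big(\frac1m\sum_{i\in\mathcal G}\|\tilde\omega_i^t-\omega_i^t\|^2\Big)^{1/2}.
\]
For all starting points and coefficients, $e_k\le C(e_0+\sqrt\epsilon+\max_t\|\tilde D_t-D_t\|_\op)$. The constant depends only on $\alpha$, $C_1$, the $g_t$, and upper bounds for the norms of $X^0$, $D_t$ and $\tilde D_t$.
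\end{lemma}

Parts (b) and (c) of Theorem \ref{thm:main} follow by comparing the actual run with a clean run that starts at the signal, converges to the eigenvector, and then switches nonlinearities. The details, and the proof of Lemma \ref{lem:stable}, are in Appendix \ref{app:refine}.

\section{Robust Phase Retrieval below the Threshold}\label{sec:below}

Let $\alpha<\alpha_+$. Truncate the minimizer in Lemma \ref{lem:dual} and add a small multiple of the identity. Since $\kappa$ is continuous on $L^2$, this gives a bounded $\Gamma$ and a constant $\iota>0$ with
\begin{equation}\label{eq:Gamma}
\Gamma(y)\succeq\iota I,\qquad \alpha\,\kappa(\Lambda+\Gamma)<1.
\end{equation}
Define a law $\mathbb P$ on datasets as follows. Draw $U$ uniformly at random and generate clean samples. Independently for each sample, with probability $\eta=\epsilon/2$, keep $y$ and redraw
\[
a\sim\mathcal N\Big(0,\ I_n+\frac{1-\eta}\eta\,U\Gamma(y)U^\top\Big).
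\]
If $\epsilon m\to\infty$, then whp this is allowed by Model \ref{mod:adv}. Under the null law $\mathbb Q$, the responses have the same distribution, and the $a_i$ are standard Gaussians independent of them.

Let $\mathrm{Adv}_D=\sup_f\E_{\mathbb P}f/(\E_{\mathbb Q}f^2)^{1/2}$. The supremum is over polynomials of degree at most $D$ in the sensing vectors, whose coefficients are arbitrary square-integrable functions of the responses.

\begin{theorem}\label{thm:hard}
\textbf{(Low-degree lower bound.)} Let $\alpha<\alpha_+$. There are $c,C>0$ such that, for every sequence $\epsilon=\epsilon_n\in[n^{-1/2},1/2]$ and all large $n$,
\[
\mathrm{Adv}_D\le C\qquad\text{for all }D\le c\,\epsilon^2n.
\]
On the other hand, any algorithm for weak recovery at corruption level $\epsilon$ gives a test between $\mathbb P$ and $\mathbb Q$ with error $o(1)$. The test uses $\lceil n^{2/3}\rceil$ more samples and polynomially more time.
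\end{theorem}

The extra samples do not change $\alpha$. A bounded $\mathrm{Adv}_D$ with $D=n^{\Omega(1)}$ is the standard evidence that no polynomial-time test has vanishing error \cite{KWB}. The step from polynomials to all efficient algorithms is a conjecture, which we do not prove. Theorem \ref{thm:hard} reaches such degrees once $n^{1/2+\Omega(1)}$ samples are corrupted.

The obstruction needs both a limit on the running time and corrupted sensing vectors.

\begin{theorem}\label{thm:gap}
Let $\alpha>\alpha_0$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $\epsilon_0>0$ such that weak recovery under Model \ref{mod:adv} with $\epsilon\le\epsilon_0$ is possible in time $e^{\delta n}\operatorname{poly}(n)$.
\item[(b)] Let $r=1$, and suppose that the adversary changes only responses. Then there is $\epsilon_0>0$ such that a spectral method achieves weak recovery for $\epsilon\le\epsilon_0$.
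\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:below}. Since $\alpha_0<\alpha_+$, corruption opens a gap between statistical and low-degree thresholds in every model considered here. The gap lies in a range where the clean problem is solved by one eigenvector computation.

\section{Conclusion}\label{sec:conc}

We located the sample threshold for efficient robust initialization as $\epsilon\to0$, with hardness in the low-degree sense. For phase retrieval we also showed that refinement has no further cost. Our algorithms use the channel, and we have not optimized $\epsilon_0$. It remains open to find the exact threshold at a fixed $\epsilon$ under Model \ref{mod:adv}, and to attain $\alpha_+$ when the noise law is unknown. We also do not know whether an adaptive adversary can cause the jump with far fewer than $\sqrt n$ samples.

\appendix

\section{Other related work}

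Known computational barriers in robust estimation, such as those in \cite{DKS,ABCS}, typically concern the order of growth of the sample size. Ours concerns its leading constant. A monotone adversary can move the information-theoretic threshold for community detection \cite{MPW}, but that adversary is not restricted to an arbitrarily small budget. Lattice methods solve clean noiseless phase retrieval from $n+1$ measurements \cite{SZB}. They are not known to tolerate a constant fraction of outliers, and our noiseless lower bound concerns $m<n$.

\section{The threshold}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\begin{proof}
If $\nu=O_1\Sigma O_2^\top$ is a singular value decomposition, then
\[
\Tr(\nu^\top G\nu G)=\ip{\Sigma^{1/2}O_1^\top GO_1\Sigma^{1/2}}{\Sigma^{1/2}O_2^\top GO_2\Sigma^{1/2}}.
\]
By Cauchy--Schwarz, the norm $\kappa(G)$ is therefore attained at a positive semidefinite matrix:
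\begin{equation}\label{eq:perron}
\kappa(G)=\max_{S\succeq0,\ \|S\|_F=1}\E\|S^{1/2}GS^{1/2}\|_F^2.
\end{equation}
The random matrix $N=S^{1/2}\Lambda S^{1/2}$ has mean zero. Unless it vanishes almost surely, both $\E\|N_+\|_F^2$ and $\E\|N_-\|_F^2$ are positive. Taking $S=I/\sqrt r$ gives $\alpha_+<\infty$. Taking the maximizer in \eqref{eq:thresholds} gives $\alpha_0<\alpha_+$.

Write $W=S^2$, which ranges over the compact convex set of positive semidefinite matrices of trace one. The objective in \eqref{eq:perron} equals $\E\Tr(W^{1/2}GW^{1/2}G)$. It is continuous, convex in $G$, and concave in $W$ by the Wigner--Yanase theorem \cite{WY}. Since $\kappa(G)\ge\E\|G\|_F^2/r$, the function $\kappa$ attains its minimum on the closed convex set $\{G\in L^2:G\succeq\Lambda\}$. Sion's minimax theorem now gives a saddle point $(G,S)$.

For fixed $S$ and $y$, the matrix $S^{1/2}GS^{1/2}$ ranges over all matrices that dominate $N$ and are supported on the range of $S$. The unique one of least Frobenius norm is $N_+$, because $N_-$ is the projection of $-N$ onto the positive semidefinite cone. So the saddle value is $1/\alpha_+$, which proves the formula, and $S^{1/2}GS^{1/2}=N_+$ at the saddle point.

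Let $\Pi$ project onto the range of $S$, and put $F_0=\Pi G\Pi\succeq0$. Then
\[
\kappa(F_0)\le\kappa(G)=1/\alpha_+,\qquad \ip S{\E[\Lambda SF_0]}=\E\Tr(NN_+)=1/\alpha_+.
\]
Let $\theta$ be the top eigenvalue of the self-adjoint map $\nu\mapsto\E[\Lambda\nu F_0]$. Then $\theta\ge1/\alpha_+$, so $\alpha>\alpha_+$ implies $\alpha\theta^2>\kappa(F_0)$. This strict inequality survives setting $F_0$ to zero where its norm exceeds a large constant. After doing so, $F=F_0/(\alpha\theta)$ and a top eigenvector $\mu$ satisfy \eqref{eq:F}. For $\alpha>\alpha_0$, start instead from $F_0=\Lambda$, for which $\theta=\kappa(\Lambda)$ by \eqref{eq:perron}.
\end{proof}

\subsection{The examples}\label{app:examples}

For $y=z^2$ we have $\Lambda=z^2-1$ and $\E\Lambda^2=2$. Integration by parts gives $\E\Lambda_+^2=4(\varphi(1)+\Pr(z>1))=1.6025\ldots$, where $\varphi$ is the standard normal density.

For Gaussian noise, the low-SNR expansion of the minimum mean-square error \cite{GWSV} gives $\E\Lambda^2=4\sigma^{-2}+O(\sigma^{-4})$. The projection of $\Lambda$ onto affine functions of $y$ is $2(y-1)/(\sigma^2+2)$, whose second moment has the same expansion. So $\sigma\Lambda$ converges in $L^2$ to a centered Gaussian of variance $4$, and $\E\Lambda_+^2\sim2\sigma^{-2}$.

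For $y=\|z\|^2$ we have $\Lambda=(y/r-1)I$. Thus $1/\alpha_0=2/r$ and $1/\alpha_+=\E(y/r-1)_+^2$, which is asymptotic to $1/r$ by the central limit theorem. For the one-bit channel, $\Lambda(1)\to-1$, and $\E\Lambda=0$ gives $\Lambda(0)\sim p$.

\section{Robust spectral initialization}

We write $F_i=F(y_i)$ and $T_i=T(y_i)$, and begin with a helper lemma.

\begin{lemma}\label{lem:linear}
Let $F$ be bounded and symmetric, with $I+F\succeq cI$ for some $c>0$, and suppose that \eqref{eq:F} holds. Run AMP on clean data from $X^0=U\mu$ with $g_t(y,\omega)=\alpha F(y)\omega$. Then $\mu_t=\mu$ for all $t$, and $\Sigma_t$ has a limit $\Sigma_\infty$. For every $\gamma>0$ and every sufficiently large fixed $t$, whp,
\[
\frac1m\sum_i\big\|\omega_i^t-(I+F_i)^{-1}(X^t)^\top a_i\big\|^2\le\gamma,\qquad
\Big\|\frac1m\sum_ia_ia_i^\top X^tT_i-X^t\Theta\Big\|_F\le\gamma.
\]
\end{lemma}

\begin{proof}
Here $D_t=\alpha\E F$, and \eqref{eq:se} becomes
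\begin{equation}\label{eq:linse}
\mu_{t+1}=\alpha\E[\Lambda\mu_tF],\qquad
\Sigma_{t+1}=\alpha\E[F\Sigma_tF]+\alpha\E[F\mu_t^\top zz^\top\mu_tF].
\end{equation}
By \eqref{eq:F}, $\mu_t=\mu$ and the map $\Sigma\mapsto\alpha\E[F\Sigma F]$ is a strict contraction. So $\Sigma_t$ converges. The same map sends the covariance of $\xi_t-\xi_{t-1}$ to that of $\xi_{t+1}-\xi_t$. By Theorem \ref{thm:se}, the limits in $n$ of $\|X^{t+1}-X^t\|_F$ and of $\frac1m\sum_i\|\omega_i^t-\omega_i^{t-1}\|^2$ thus tend to zero with $t$.

The second equation in \eqref{eq:amp} reads $(I+F_i)\omega_i^t=(X^t)^\top a_i+F_i(\omega_i^t-\omega_i^{t-1})$, which gives the first estimate. The first equation reads $\frac1m\sum_ia_i(F_i\omega_i^t)^\top=X^t\Theta+(X^{t+1}-X^t)/\alpha$. Substituting the first estimate and using $\|\frac1m\sum_ia_ia_i^\top\|_\op\le C_1$ gives the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spectrum}}\label{app:spect}\label{app:spectrum}

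\begin{proof}
Write $a_i=Uz_i+b_i$. On the space $\{V:U^\top V=0\}$, define $KV=(T_i^{1/2}V^\top b_i/\sqrt m)_{i\le m}$. There $\cQ(V)=\|KV\|^2$.

\emph{(i)} Since $F$ is bounded, $\sup_y\|T(y)\|_\op<1$. For symmetric $M$ near $I$ we may therefore define
\[
Z(y)=(I-T^{1/2}MT^{1/2})^{-1},\qquad \Theta_M=\alpha^{-1}M^{-1}+\E[T^{1/2}ZT^{1/2}].
\]
We have $\Theta_I=\Theta$, and the derivative at $I$ in a direction $H$ is $\E[FHF]-H/\alpha$. By \eqref{eq:F} there is a symmetric $H$ with $H-\alpha\E[FHF]=I$. For $M=I+tH$ with small $t>0$ we thus get $\Theta_M\preceq(1-4\Delta)\Theta$ for some $\Delta\in(0,1/4)$.

Condition on the responses, and use Frobenius inner products for the moment. Let $r\times r$ matrices act on $V$ by right multiplication. Apply Theorem \ref{thm:free} with
\[
Y=\begin{pmatrix}-\Theta_M&K^*\\K&-I\end{pmatrix},\qquad
Z=\operatorname{diag}\big(\alpha M,\ Z(y_1),\dots,Z(y_m)\big).
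\]
The hypotheses hold: the coefficient matrices of distinct coordinates of the $b_i$ are orthogonal, each has squared Frobenius norm at most $2r/m$, and $\E K^*K$ and $\E KK^*$ are bounded. The matrix $Z^{-1}+A_0+\sum_kA_kZA_k$ is block diagonal, with blocks
\[
\alpha^{-1}M^{-1}-\Theta_M+\frac1m\sum_iT_i^{1/2}Z(y_i)T_i^{1/2}
\quad\text{and}\quad
Z(y_i)^{-1}-I+\frac{\alpha(n-r)}m\,T_i^{1/2}MT_i^{1/2}.
\]
Whp all of them are $o(1)$, so $\lambda_{\max}(Y)\le o(1)$. Evaluating $Y$ on $(V,KV)$ gives
\[
\|KV\|^2\le\Tr(V\Theta_MV^\top)+o(1)\big(\|V\|_F^2+\|KV\|^2\big),
\]
which proves (i).

\emph{(ii)} The upper bound follows from $T\preceq I$ and $\Theta\succeq I/\alpha$. For the lower bound, take the inner product of the second expression in Lemma \ref{lem:linear} with $X^t$. Whp $\|X^t\|_F\ge\|\mu\|_F/2$, so $\cQ(X^t)/\|X^t\|_\Theta^2$ is arbitrarily close to $1$ for large $t$.

\emph{(iii)} From now on adjoints refer to $\|\cdot\|_\Theta$, so $\|KK^*\|_\op\le1-3\Delta$. For $R\in(\R^r)^m$ define the seminorm
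\[
\|R\|_{(\delta)}=\max_{|J|\le\delta m}\Big(\sum_{i\in J}\|R_i\|^2\Big)^{1/2}.
\]
Put $R(V)=(T_i^{1/2}V^\top a_i/\sqrt m)_i$. We must show that $\|R(V)\|_{(\delta)}$ is small for unit $V\in\cE$. By (i), $\dim\cE\le r^2$, so it suffices to treat a unit eigenvector $V=U\nu+V_\perp$ with eigenvalue $\lambda\ge1-2\Delta$.

The eigenvalue equation gives $\lambda V_\perp=K^*R(V)$, and $R(V)=R(U\nu)+KV_\perp$. Hence
\[
R(V)=\sum_{k\ge0}\lambda^{-k}(KK^*)^kR(U\nu).
\]
This series converges geometrically, uniformly in $\lambda$, and $\|\nu\|_F\le\sqrt\alpha$. So it suffices to treat $(KK^*)^kR(U\nu)$ for one fixed $k$ and one fixed $\nu$ from a basis of $\R^{r\times r}$.

The $i$th block of $R(U\nu)$ is $T_i^{1/2}\nu^\top z_i/\sqrt m$. Split this vector as $R'+R''$, according to whether $\|z_i\|\le L$. By the law of large numbers, $\|R''\|$ is arbitrarily small whp when $L$ is large.

Condition on all $y_i$, $b_i$ and unordered pairs $\{z_i,-z_i\}$. This fixes $K$, and by sign invariance the signs of the $z_i$ are independent and uniform. Each scalar coordinate of $(KK^*)^kR'$ is then a Rademacher sum with variance $O(L^2/m)$, hence with fourth moment $O(L^4/m^2)$. H\"older's inequality gives
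\[
\E\|(KK^*)^kR'\|_{(\delta)}=O(L\delta^{1/4}).
\]
This seminorm is a convex function of the signs with Lipschitz constant $O(L/\sqrt m)$. Its variance is $O(L^2/m)$ by the convex Poincar\'e inequality. Choosing first $L$ and then $\delta$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filter}}\label{app:filter}

\begin{proof}
Choose $\beta>0$ with $\beta(1+4C_0/\Delta)\le\gamma/2$, and put $B=2C_0/\beta$. Choose $L$ so large that Lemma \ref{lem:spectrum}(iii) holds with bound $\gamma/4$ for sets of size $C_0m/L$. Finally, choose $\epsilon_0\le\beta/(2L)$ so small that (iii) holds with bound $\beta$ for sets of size $(B+2)\epsilon_0m$. On these events the argument is deterministic.

We claim that the weight removed from uncorrupted samples never exceeds $B$ times the weight removed from corrupted ones. Assume this at the start of an iteration. Count the overwritten clean samples as having weight zero. The clean dataset has then lost total weight at most $(B+1)\epsilon m$. By (iii), applied to the top eigenvector of $\cQ$, the maximum in Step 2 is at least $\lambda_1-\beta$. Here we use that corrupted samples have nonnegative scores.

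Let $b$ be the contribution of the corrupted samples to this maximum. Then
\begin{equation}\label{eq:b}
\cQ(V)\ge\lambda_1-\beta-b.
\end{equation}

Suppose first that $b\le\beta$. The eigenvalues outside $\cE$ are at most $\lambda_1-\Delta$, so \eqref{eq:b} gives $V=V_1+V_2$ with $V_1\in\cE$, $\|V_1\|_\Theta\le1$ and $\|V_2\|_\Theta^2\le2\beta/\Delta$. At most $C_0m/L$ clean samples have $s_i(V)>L$. Using $s_i(V)\le2s_i(V_1)+2s_i(V_2)$, we obtain
\[
\frac1m\sum_iw_i\tau_i\le\frac\gamma2+\frac{4C_0\beta}\Delta+\beta\le\gamma.
\]
So the algorithm stops.

Therefore $b>\beta$ whenever Step 4 is reached. The corrupted samples then contribute at least $\beta-L\epsilon\ge\beta/2$ to $\frac1m\sum_iw_i\tau_i$, and the others contribute at most $C_0$. Step 4 removes weight in proportion to $w_i\tau_i$, so the claim is preserved.

Each update sets a positive weight to zero, so there are at most $m$ updates. At termination $b\le\gamma+L\epsilon$, and \eqref{eq:b} gives $\cQ(V)\ge\lambda_1-2\gamma$.
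\end{proof}

\section{Refinement}\label{app:refine}

\subsection{Proof of Lemma \ref{lem:stable}}

\begin{proof}
Start with unit weights. While $\frac1m\sum_iw_ia_ia_i^\top$ has a unit eigenvector $u$ with eigenvalue above $2C_1$, perform Step 4 of Algorithm \ref{alg:init} with $\tau_i=\ip{a_i}u^2$. Uncorrupted samples contribute at most $C_1$ to this eigenvalue, so at least half of the removed weight is corrupted. Thus at most $2\epsilon m$ weight is removed in total. Keeping the samples with $w_i\ge1/2$ proves the first assertion.

At most $5\epsilon m$ indices lie outside $\mathcal G$. Both sensing matrices have operator norm $O(\sqrt m)$, and the $g_t$ are bounded. So in either run these indices contribute $O(\sqrt\epsilon)$, in Frobenius norm, to the sum in \eqref{eq:amp}. The same bounds show that the $X^t$ are bounded.

On $\mathcal G$ the two runs use the same data, and $g_t$ is Lipschitz. The two sums over $\mathcal G$ therefore differ by $O(e_t)$. Inserting this in both equations of \eqref{eq:amp} gives $e_{t+1}\le C(e_t+\sqrt\epsilon+\|\tilde D_t-D_t\|_\op)$. Iterate $k$ times.
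\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
\emph{Choice of nonlinearities.} For $r=1$, the squared overlap of a state $(\mu_t,\Sigma_t)$ is $q=\mu_t^2/(\mu_t^2+\Sigma_t)$. Start from the state $(\mu,\Sigma_\infty)$ of Lemma \ref{lem:linear}, which has $0<q<1$.

At any such state, $\omega_t$ is a known multiple of the variable $G_1$ in the definition of $\Psi(q)$. Apply a bounded admissible function $g(y,G_1)$. Gaussian integration by parts gives $D_t=\E[\xi_tg]/\Sigma_t$, and so $\mu_{t+1}=\E[gG_2]/\sqrt{1-q}$. The new squared overlap $q'$ satisfies
\begin{equation}\label{eq:q}
\frac{q'}{1-q'}=\frac\alpha{1-q}\cdot\frac{\E[gG_2]^2}{\E[g^2]}.
\end{equation}
Bounded admissible functions are dense in $L^2(y,G_1)$, so the supremum of the last fraction is $\Psi(q)$. Hence some $g$ gives $q'>q$ whenever $0<q<q_\amp$.

For fixed $g$, the value $q'$ is continuous in $q$. To see this, write $G_1=\sqrt q\,z+\sqrt{1-q}\,G$ and $G_2=\sqrt{1-q}\,z-\sqrt q\,G$, with $G$ independent of $(z,y)$. Let $q^*$ be the supremum of the overlaps reachable in finitely many steps. If $q^*<q_\amp$, a function that strictly improves $q^*$ would send every nearby reachable value above $q^*$, which is a contradiction. So we can fix $g_0,\dots,g_{k-1}$ that reach overlap at least $q_\amp-\gamma/2$. Let $\tilde D_0,\dots,\tilde D_{k-1}$ be their coefficients from \eqref{eq:se}.

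\emph{The algorithm.} Obtain $V$ from Algorithm \ref{alg:init}, with a small parameter $\gamma'$. Put
\[
\tilde X^0=\sqrt{\mu^2+\Sigma_\infty}\ \frac V{\|V\|},\qquad \tilde\omega_i^0=\frac{\ip{a_i}{\tilde X^0}}{1+F(y_i)}.
\]
Run the $k$ steps on the samples kept by Lemma \ref{lem:stable}, and return $\tilde X^k/\|\tilde X^k\|$.

\emph{Analysis.} Consider the clean AMP run that performs $t$ steps as in Lemma \ref{lem:linear} and then uses $g_0,\dots,g_{k-1}$. Theorem \ref{thm:se} applies to it. As $t\to\infty$, its last $k$ coefficients converge to the $\tilde D_j$, and its final state converges to the one constructed above. By sign invariance, all of this also holds for the run with $-x^*$ in place of $x^*$, whose first $t$ iterates have the opposite sign.

By Lemma \ref{lem:spectrum}(i), the second eigenvalue of $\cQ$ is at most $1-3\Delta$. Lemma \ref{lem:linear} says that $X^t$ is an approximate eigenvector for the eigenvalue $1$. For large $t$ it is therefore arbitrarily close to the line of the top eigenvector. By Lemma \ref{lem:filter}, so is $V$ when $\gamma'$ is small. Also $\|X^t\|^2\to\mu^2+\Sigma_t$.

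Together with the first estimate of Lemma \ref{lem:linear}, this makes $e_0$ arbitrarily small for one of the two clean runs, restarted at time $t$. Since $k$ and the $g_j$ are already fixed, Lemma \ref{lem:stable} finishes the proof when we choose $t$ large, then $\gamma'$ small, then $\epsilon_0$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(c)}

\begin{proof}
We have $q_\amp=1$. Also $\alpha>1$, because $\Psi\le1$. Let $A$ be the clean sensing matrix. We first check Kashin's estimate: for some $c>0$, whp,
\begin{equation}\label{eq:kashin}
\|Av\|_1\ge cm\|v\|\qquad\text{for all }v.
\end{equation}
For a standard Gaussian $h\in\R^m$ and all $\rho$ with $\|\rho\|_1\le cm$,
\[
\|h-\rho\|^2\ge\sum_ih_i^2\mathbf 1\{|h_i|\le L\}-2Lcm.
\]
For large $L$ and then small $c$, the right side whp exceeds $(1+\alpha)n/2$. So \eqref{eq:kashin} follows from Theorem \ref{thm:gordon}.

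By part (b) we can compute $\hat x$ with $\|\hat x-x^*\|\le\gamma$, after changing the sign of $x^*$ if necessary. On the samples kept by Lemma \ref{lem:stable}, solve the linear program
\[
\min_x\ \sum_i\big|\ip{a_i}x-\operatorname{sign}(\ip{a_i}{\hat x})\sqrt{|y_i|}\big|.
\]
An uncorrupted sample has a nonzero residual at $x^*$ only if $|z_i|\le\sqrt\gamma$ or $|\ip{a_i}{\hat x-x^*}|>\sqrt\gamma$. Whp there are at most $(\sqrt\gamma+C_1\gamma)m$ such samples.

Put $\delta=5\epsilon+\sqrt\gamma+C_1\gamma$, and move from $x^*$ to $x^*+v$. By Cauchy--Schwarz, the kept samples that are corrupted or have a nonzero residual lower the objective by at most $2\sqrt{C_1\delta}\,m\|v\|$. By \eqref{eq:kashin}, the other kept samples raise it by at least $(c-\sqrt{C_1\delta})m\|v\|$. For small $\gamma$ and $\epsilon_0$, the unique minimizer is thus $x^*$.
\end{proof}

\section{Below the threshold}\label{app:below}

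\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
Under $\mathbb P$ the samples are i.i.d.\ given $U$, and the part of $a$ orthogonal to $U$ is still a standard Gaussian independent of $(z,y)$. Let $H_k$ be the normalized Hermite tensor of order $k$, and put $h_k(y)=\E_{\mathbb P}[H_k(z)\mid y]$. Then $h_0=1$, the odd $h_k$ vanish, and
\[
h_2=\frac{1-\eta}{\sqrt2}\,(\Lambda+\Gamma).
\]
Under $\mathcal N(0,I+N)$, the mean of $H_{2j}$ is $\frac{\sqrt{(2j)!}}{2^jj!}\operatorname{Sym}(N^{\otimes j})$, whose norm is at most $\|N\|_F^j$. Under $\mathcal N(0,I_r)$ we have $\E\|H_{2j}\|_F^2\le r^{2j}$. Since $\Gamma$ is bounded,
\[
\E\|h_{2j}\|_F^2\le2r^{2j}+2\eta^2(C/\eta)^{2j}\le C_2^j\epsilon^{2-2j}.
\]

Let $U'$ be an independent copy of $U$, put $O=U^\top U'$, and let $\phi_k(O)=\E_y\ip{h_k}{O^{\otimes k}h_k}$. The conditional mean of $H_k(a)$ given $U$ and $y$ is $U^{\otimes k}h_k(y)$. Expanding in the Hermite basis of $\mathbb Q$ therefore gives
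\[
\mathrm{Adv}_D^2=\sum_{k_1+\dots+k_m\le D}\E\prod_{i=1}^m\phi_{k_i}(O).
\]
We have $|\phi_{2j}(O)|\le c_j\|O\|_F^{2j}$, with $c_1=\kappa(\Lambda+\Gamma)/2$ and $c_j=C_2^j\epsilon^{2-2j}$ for $j\ge2$. Writing $[s^d]$ for the coefficient of $s^d$, we get
\begin{equation}\label{eq:adv}
\mathrm{Adv}_D^2\le1+\sum_{1\le d\le D/2}\E\|O\|_F^{2d}\cdot[s^d]\exp\Big(m\sum_{j\ge1}c_js^j\Big).
\end{equation}

To bound the moments, write a standard Gaussian $n\times r$ matrix in polar form $U'M$. The factors are independent, and $\E M=(1+o(1))\sqrt n\,I$. The matrix $U^\top U'M$ has independent standard Gaussian entries. By Jensen's inequality over $M$,
\[
\E\|O\|_F^{2d}\le\Big(\frac{1+o(1)}n\Big)^d\,\E(\chi^2_{r^2})^d\le Cd^{r^2}\Big(\frac{(2+o(1))d}{en}\Big)^d,
\]
where the $o(1)$ does not depend on $d$.

The series in \eqref{eq:adv} has nonnegative coefficients, so its $d$th coefficient is at most $s^{-d}$ times its value at any $s>0$. Take $s=2d/n\le c\epsilon^2$. For small $c$ and large $n$, \eqref{eq:Gamma} gives a constant $\delta>0$ with
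\[
m\sum_jc_js^j\le\frac mn\,d\,\big(\kappa(\Lambda+\Gamma)+O(c)\big)\le(1-2\delta)d.
\]
So the $d$th term of \eqref{eq:adv} is at most $Cd^{r^2}e^{-\delta d}$, and the sum is bounded.

For the last assertion, run the recovery algorithm to get $V$ with $\|V\|_F=1$. Average $\|V^\top a\|^2$ over the additional samples. Under $\mathbb Q$ each term has mean $1$ and variance $O(1)$. Under $\mathbb P$ we have $\E\Lambda=0$ and $\Gamma\succeq\iota I$, so given $U$ and $V$ the mean is at least $1+\iota\|U^\top V\|_F^2/2$. The variance is $O(1/\epsilon)=O(\sqrt n)$. Whp $\|U^\top V\|_F$ is at least a positive constant, so Chebyshev's inequality gives a test with error $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}(a)}

\begin{proof}
Fix $\alpha'\in(\alpha_0,\alpha)$. Use $\lfloor\alpha'n\rfloor$ samples for AMP and hold out the rest. Each part has corruption level $O(\epsilon)$. Take $F$ and $\mu$ satisfying \eqref{eq:F} for $\alpha'$, with $\|\mu\|_F=1$.

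\emph{Guessing a weak start.} Let $\tau>0$ be small, with $\tau^2\le\delta$. Draw $\lceil e^{\tau^2n}\rceil$ starting matrices with independent $\mathcal N(0,1/n)$ entries, and discard those with squared Frobenius norm above $2r$. A given draw has $\|U^\top X^0-\tau\mu\|_F\le n^{-1/2}$ with probability $e^{-\tau^2n/2-o(n)}$. So whp some draw does. The first such draw is independent of the data and has $\mu_0=\tau\mu$ and $\Sigma_0=I$.

By \eqref{eq:linse}, linear AMP from this state has $\mu_t=\tau\mu$ and $\|\Sigma_t\|_F\le C\tau^2$ for some fixed $t$, with $C$ independent of $\tau$. Use instead the bounded nonlinearity $\alpha'F(y)L\tanh(\omega/L)$, with $\tanh$ applied to each coordinate. Its state evolution converges to the linear one as $L\to\infty$. For large $L$, the candidate $V=X^t/\tau$ therefore has $U^\top V$ arbitrarily close to $\mu$ and $\|V\|_F\le C_3$, with $C_3$ independent of $\tau$.

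Run this iteration from every start on the kept corrupted samples. Lemma \ref{lem:stable} is deterministic, so \emph{every} resulting candidate is within $O(\sqrt\epsilon)$ of the one that the clean data would produce. Discard candidates with norm above $2C_3$.

\emph{Selection.} Put $\nu=U^\top V$. On a clean sample, $a^\top VF(y)V^\top a-\Tr(VF(y)V^\top)$ has mean $\ip\nu{\E[\Lambda\nu F]}$. This equals $1/\alpha'$ at $\nu=\mu$ and is always at most $C\|\nu\|_F^2$. Clip this statistic at a constant level, so large that its mean changes by at most $1/(20\alpha')$ for all $\|V\|_F\le3C_3$. Return the candidate with the largest held-out average, normalized.

The clean candidates are independent of the clean held-out samples. If $\tau$ is small, Hoeffding's inequality and a union bound show that, whp, all those of norm at most $3C_3$ have clean averages within $1/(20\alpha')$ of their means. Passing to the actual candidates changes each average by $O(\sqrt\epsilon)$, by the operator norm bound on the clean data. Corrupting the held-out samples changes it by $O(\epsilon)$. For small $\epsilon$, the winner thus has $C\|\nu\|_F^2\ge1/(2\alpha')$, which is weak recovery.
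\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}(b)}

\begin{proof}
Let $\Lambda_L=\min(\Lambda,L)\ge-1$, with $L$ so large that $\alpha\E[\Lambda\Lambda_L]>1$. Since $\E\Lambda_L^2\le\E[\Lambda\Lambda_L]$, the function $F=\Lambda_L/(\alpha\E[\Lambda\Lambda_L])$ satisfies \eqref{eq:F}. Also $\inf F>-1$, so $T=F/(1+F)$ is bounded and $\sup T<1$. Return the top eigenvector of $M'=\frac1m\sum_iT(y_i')a_ia_i^\top$, where the $y_i'$ are the received responses.

Put $\theta(\ell)=\ell/\alpha+\E[\ell T/(\ell-T)]$. Then $\theta(1)=\Theta$ and $\theta'(1)=1/\alpha-\E F^2>0$. Fix $\ell\in(\max(\sup T,0),1)$ and $\Delta>0$ with $\theta(\ell)=\Theta-4\Delta$. For all $\rho,h\in\R^m$ and all responses $y'$, maximizing over each coordinate of $\rho$ gives
\[
\frac1m\sum_iT(y_i')\rho_i^2\le\frac\ell m\|\rho-h\|^2+\frac1m\sum_i\frac{\ell\,T(y_i')}{\ell-T(y_i')}\,h_i^2.
\]
Condition on the clean responses. Let $\mathcal R$ be the closure of the set of $\rho$ for which the left side is at least $\Theta-2\Delta$ for some permitted $y'$. If $h$ is standard Gaussian and $\epsilon$ is small, then whp the last sum is at most $\E[\ell T/(\ell-T)]+\Delta$ for all permitted $y'$. Hence $\operatorname{dist}(h,\mathcal R)^2\ge m(1/\alpha+\Delta/\ell)$. By Theorem \ref{thm:gordon}, whp $v^\top M'v\le\Theta-2\Delta$ for all unit $v\perp x^*$.

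By Lemma \ref{lem:linear}, for some fixed $t$ the clean quadratic form at $X^t/\|X^t\|$ is at least $\Theta-\Delta/2$. We have $\ip{a_i}{X^t}=\omega_i^t+F_i\omega_i^{t-1}$, and the squares of these numbers are uniformly integrable by Theorem \ref{thm:se}. So for small $\epsilon$ the corruption changes this value by at most $\Delta/2$, and $\lambda_{\max}(M')\ge\Theta-\Delta$. Since $\|M'\|_\op=O(1)$, the top eigenvector lies at a constant distance from the hyperplane orthogonal to $x^*$.
\end{proof}

\end{document}
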